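\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Sym}{\mathbb S}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cG}{\mathcal G}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\spn}{span}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{ex}[thm]{Example}

\title{Iterated Face Identification for Binary Programs:\\
Factorial Growth of the Encoding Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hu, Smith, and Xu identify a face of the positive semidefinite cone for a
binary program by linear programming over a level-$k$ moment polyhedron, and
they iterate by imposing the equations of that face. With $n$ binary
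variables, at most $n$ steps change the face, and for fixed $k$ each step has
polynomially many variables and constraints. We show that the faces can
nevertheless have factorial encoding length. For Shor relaxations of feasible
systems of quadratic equations of polynomial size, and for $2\le k=o(n)$, the
terminal face needs $n^{(1+o(1))n}$ bits in the worst case. The lower bound is
attained by strictly feasible relaxations. For each fixed $k\ge2$, the worst
case is $n^{\Theta(n)}$ already for feasible linear systems with entries in
$\{0,\pm1\}$, and computing just the order of their terminal face is
PosSLP-hard. In contrast, for fixed $k$, a rounding step yields in polynomial
time a subface of the terminal face that retains all feasible binary lifts.
\end{abstract}

\section{Introduction}

Semidefinite programming (SDP) relaxations of binary programs often have no
positive definite feasible point. Facial reduction repairs this by passing to
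a face of the positive semidefinite cone \cite{BW}. Partial facial reduction
looks for such a face with a cheaper auxiliary problem, for example over
matrices of factor width $k$ \cite{PP}.

Hu, Smith, and Xu \cite{HSX} showed that, for binary programs, a linear
program (LP) can take the place of this auxiliary problem. From the level-$k$
bound-factor inequalities of Sherali and Adams \cite{SA}, they obtain a face
that retains the feasible binary lifts and is at least as small as the
factor-width-$k$ face. They then add the equations of this face to the
relaxation and repeat until the face stops shrinking.

For fixed $k$, one step takes polynomial time, and with $n$ variables at most
$n$ steps change the face. One would therefore hope to extend the
polynomial-size guarantee, which \cite{HSX} states for a single polyhedron, to
the whole iteration. We show that this is impossible and determine the extent
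of the failure. The obstruction is that the output of each step becomes part
of the data of the next.

Let $\V^*$ be the subspace that defines the terminal face, and let $h(\V^*)$
be its logarithmic height. Up to polynomial factors and terms, this is the
number of bits in a shortest rational basis of $\V^*$, or in a shortest system
of equations for it. For $2\le k=o(n)$, our main estimate is
\[
n^{(1-o(1))n}\;\le\;\max h(\V^*)\;\le\;n^{(1+o(1))n}.
\]
The maximum is over Shor relaxations of feasible systems of quadratic
equations in $n$ binary variables with encoding length at most $n^c$, for any
sufficiently large constant $c$. By comparison, the smallest face containing
the feasible binary lifts always has logarithmic height $O(n\log n)$.

The familiar source of long numbers is repeated squaring, which doubles the
number of bits with each new variable. Our construction multiplies that number
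by $n^{1-o(1)}$ with each new variable. It exploits the fact that the
iteration multiplies the face equations only by affine functions. Hence the
same auxiliary variables can be reused to raise many different numbers to a
high power: the uses are incompatible, but the iteration does not detect this.

\paragraph{Contributions.}
We prove (i) a factorial upper bound for every $k$, and a lower bound that
matches its exponent for $2\le k=o(n)$ (Theorems~\ref{thm:upper}
and~\ref{thm:quadratic}); (ii) for fixed $k\ge2$, a lower bound
$n^{\Omega(n)}$ for feasible systems $Ax=b$ with entries in $\{0,\pm1\}$
(Theorem~\ref{thm:linear}); and (iii) for the same class, PosSLP-hardness of
computing $\dim\V^*$ (Theorem~\ref{thm:posslp}). The last result does not
depend on how faces are represented. We also note that, for fixed $k$, a valid
face at least as small can be found in polynomial time
(Proposition~\ref{prop:round}).

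\paragraph{Related work.}
Limits of factor-width partial facial reduction for binary programs are given
in \cite{HX}, and sharp bounds on the number of classical facial-reduction
steps for linear equations in \cite{Hu}. Those results concern the faces
reached and the number of steps, rather than encoding length. The closest
earlier work is on the bit complexity of algebraic proofs. O'Donnell \cite{OD}
found sum-of-squares proofs of degree two that need exponentially many bits.
Raghavendra and Weitz \cite{RW} obtained a bound of $2^{\Omega(\sqrt n)}$ bits
with $n$ Boolean variables, and Hakoniemi \cite{Ha} extended it to
refutations, including those of the polynomial calculus \cite{CEI}. The
Boolean bounds hold for proofs of high degree, whereas ours concern the
iteration of \cite{HSX}. All three papers use repeated squaring, which yields
numbers with at most $2^{O(n)}$ bits. We borrow from \cite{RW} the replacement
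of a real variable by a sum of binary variables. We also use local Gaussian
rounding \cite{CMM} and the decomposition of Frank and Tardos \cite{FT}. The
problem PosSLP was introduced in \cite{ABKM}, and Tarasov and Vyalyi \cite{TV}
reduced the comparison of arithmetic circuits to SDP feasibility.

\paragraph{Organization.}
Section~\ref{sec:prelim} recalls the iteration and the height of a subspace.
Section~\ref{sec:quadratic} proves the main estimate.
Section~\ref{sec:linear} treats linear equations and the cost of computing the
terminal face.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $\Sym^p$ denote the symmetric matrices of order $p$, and $\Sym^p_+$ the
positive semidefinite ones. For a subspace $\V\subseteq\R^p$, let $\Sym(\V)$
be the space of symmetric matrices with range in $\V$. The face defined by
$\V$ is $\Sym(\V)\cap\Sym^p_+$, and its \emph{order} is $\dim\V$. We use the
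Euclidean norm for vectors, the spectral norm for matrices, and logarithms to
base two. Unit vectors are written $e_j$, and $\mathbf 1$ is the all-ones
vector. For a signed measure $\nu$ on a finite set,
$\nu[f]:=\sum_x\nu(x)f(x)$.

\subsection{Iterated face identification}

Let $\cF$ be a finite system of rational polynomial equations $f=0$ of degree
at most two in $x_1,\dots,x_n$. We always assume that $\cF$ is
\emph{feasible}, meaning that its set $P$ of binary solutions is nonempty. The
Shor relaxation is $L\cap\Sym^{n+1}_+$, where $L$ consists of the symmetric
matrices $\left(\begin{smallmatrix}1&x^T\\x&X\end{smallmatrix}\right)$ that
satisfy $\operatorname{diag}(X)=x$ and the equations of $\cF$ with $X_{jl}$ in
place of $x_jx_l$.

Fix $2\le k\le n$, and let $\mathcal P_k$ be the family of subsets of
$[n]:=\{1,\dots,n\}$ of size at most $k$. For $y\in\R^{\mathcal P_k}$ and a
polynomial $f$ of degree at most $k$, we obtain $y[f]$ by reducing $f$ with
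$x_j^2=x_j$ and replacing $\prod_{j\in I}x_j$ by $y_I$. Let $M_1(y)$ be the
result of applying this operation to each entry of $(1,x)(1,x)^T$, and let
$\Pi y$ be its first column. The cone $K$ is defined by the bound-factor
inequalities
\begin{equation}\label{eq:K}
y\Bigl[\prod_{j\in I}x_j\prod_{j\in U\setminus I}(1-x_j)\Bigr]\ge0
\qquad(I\subseteq U\subseteq[n],\ |U|=k).
\end{equation}
A signed measure $\nu$ on $\{0,1\}^n$ has a moment vector $y^\nu$, given by
$y^\nu[f]=\nu[f]$. For this vector, the left side of \eqref{eq:K} is the mass
of a \emph{pattern}, that is, of the set of points with a prescribed
restriction to $U$.

For a subspace $\W\subseteq\R^{n+1}$, put
\[
Q(\W):=\{y\in K: M_1(y)\in L\cap\Sym(\W)\},
\qquad
\Gamma(\W):=\Pi\spn Q(\W).
\]
The iteration of \cite[Section~4.2]{HSX} is
\[
\V^{(0)}:=\R^{n+1},\qquad \V^{(i+1)}:=\Gamma(\V^{(i)}).
\]
The map $\Gamma$ is monotone and satisfies $\Gamma(\W)\subseteq\W$. Each
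$\V^{(i)}$ contains $(1,x)$ for all $x\in P$. Thus the sequence reaches its
terminal subspace $\V^*$ after at most $n$ steps. Write $Q^*:=Q(\V^*)$, and
call $\W$ \emph{persistent} if $\Gamma(\W)=\W$.

\begin{lem}[The terminal subspace]\label{lem:terminal}
\textup{(a)} $\V^*$ is the largest persistent subspace.
\textup{(b)} If an affine function $\ell$ satisfies $y[\ell]=0$ for all
$y\in Q^*$, then $y[\ell\ell']=0$ for all $y\in Q^*$ and all affine $\ell'$.
\end{lem}

\begin{proof}
If $\W$ is persistent and $\W\subseteq\V^{(i)}$, then
$\W=\Gamma(\W)\subseteq\V^{(i+1)}$. This gives (a). In (b), the coefficient
vector of $\ell$ is orthogonal to $\Gamma(\V^*)=\V^*$, which contains the
range of $M_1(y)$.
\end{proof}

\subsection{Heights of rational subspaces}

The \emph{logarithmic height} of a rational subspace $\V\subseteq\R^p$ is
$h(\V):=\log\det(\V\cap\Z^p)\ge0$, where $\det$ denotes the covolume of a
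lattice in its span. The following facts are standard.

\begin{lem}[Height inequalities]\label{lem:height}
Let $\V,\W\subseteq\R^p$ be rational subspaces, with $d:=\dim\V\ge1$.
\begin{enumerate}
\item[\textup{(a)}] $h(\V^\perp)=h(\V)$ and $h(\V\cap\W)\le h(\V)+h(\W)$.
\item[\textup{(b)}] Every basis $v_1,\dots,v_d$ of $\V$ consisting of integer
vectors has $\sum_a\log\|v_a\|\ge h(\V)$. Some such basis has
$\sum_a\log\|v_a\|\le h(\V)+\frac d2\log d$.
\item[\textup{(c)}] $h(T\V)\le h(\V)+\dim(T\V)\log\|T\|$ for every nonzero
integer matrix $T$.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), see \cite[Chapter~I]{Schmidt}. Part (b) consists of Hadamard's
inequality and Minkowski's second theorem. For (c), project $\V\cap\Z^p$
orthogonally along $\V\cap\ker T$. This divides the covolume by
$\det(\V\cap\ker T\cap\Z^p)\ge1$. The map $T$ sends the projected lattice
bijectively onto a full-rank lattice of integer vectors in $T\V$, and it
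multiplies the covolume by at most $\|T\|^{\dim T\V}$.
\end{proof}

Clearing the denominators of each vector shows that every rational spanning
set of $\V$ or of $\V^\perp$ needs $\Omega(h(\V))$ bits. This applies in
particular to the face equations and to any rational exposing matrix.
Conversely, both spaces have bases with $O(p\,h(\V)+p^2\log p)$ bits.

\section{Encoding length of the identified faces}\label{sec:quadratic}

We first bound the growth in one step. We then produce nearly this growth in a
model without binary variables or inequalities, and transfer the model to a
binary program.

\subsection{An upper bound}

Use the upper triangular entries as coordinates on $\Sym^{n+1}$, and set
\[
\Lambda:=h(\spn L)+k|\mathcal P_k|+(n+2)^3.
\]
By Lemma~\ref{lem:height}, $h(\spn L)$ is at most linear in $n$ plus the
encoding length of $\cF$.

\begin{thm}[Factorial upper bound]\label{thm:upper}
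For every feasible system $\cF$, every $2\le k\le n$, and every $i$,
\[
h(\V^{(i)})\le (n+2)!\,\Lambda .
\]
In particular, $h(\V^*)\le n^{(1+o(1))n}$ if $\cF$ has polynomial encoding
length.
\end{thm}

\begin{proof}
Suppose that $\V^{(i)}$ is rational, with dimension $d=d_i$ and logarithmic
height $h_i$. Let the rows of $B$ be the inequalities \eqref{eq:K} that are
tight on all of $Q(\V^{(i)})$. The affine hull of a nonempty polyhedron is
given by its equations and its implicit equalities. Therefore $\V^{(i+1)}$ is
the space of first columns of the matrices in
\begin{equation}\label{eq:three}
\spn L\;\cap\;M_1(\ker B)\;\cap\;\Sym(\V^{(i)}).
\end{equation}
The rows of $B$ are integer vectors of norm at most $2^{k/2}$, and the map
$M_1$ has norm $\sqrt2$. Hence
\[
h(M_1(\ker B))\le\tfrac k2|\mathcal P_k|+\tfrac12\tbinom{n+2}2 .
\]
Take a short basis $v_1,\dots,v_d$ of $\V^{(i)}$ as in
Lemma~\ref{lem:height}(b). The matrices $v_av_b^T+v_bv_a^T$ with $a\le b$ form
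a basis of $\Sym(\V^{(i)})$, and their coordinate vectors have norm at most
$2\|v_a\|\|v_b\|$. Hence
\[
h(\Sym(\V^{(i)}))\le(d+1)\bigl(h_i+\tfrac d2\log d\bigr)+\tbinom{d+1}2 .
\]
Taking the first column is a coordinate projection, so it does not increase
the height. Applying Lemma~\ref{lem:height}(a) to \eqref{eq:three} gives
$h_{i+1}\le(d_i+1)h_i+\Lambda$, and thus
$h_{i+1}+\Lambda\le(d_i+1)(h_i+\Lambda)$. Finally, $h_0=0$, and until
termination the $d_i$ are distinct elements of $\{1,\dots,n+1\}$.
\end{proof}

\subsection{Model systems and repeated powering}

A \emph{model system} $\cG$ is a finite system of equations $f=0$ of degree at
most two, without constant terms, in real variables $\xi_1,\dots,\xi_N$. For
$\Xi\in\Sym^N$, let $f(\xi,\Xi)$ result from replacing each product
$\xi_a\xi_b$ by $\Xi_{ab}$. A subspace $D\subseteq\R^N$ is \emph{stable} if
every $\xi\in D$ has a \emph{witness} $\Xi\in\Sym(D)$ with $f(\xi,\Xi)=0$ for
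all $f\in\cG$. A sum of stable subspaces is stable, so there is a largest one,
denoted by $D(\cG)$.

For linear forms $\alpha,\beta$, write $\Xi(\alpha,\beta):=\alpha^T\Xi\beta$.
If $\Xi\in\Sym(D)$, this number depends only on the restrictions of $\alpha$
and $\beta$ to $D$. If some of the variables form a coordinate system on $D$,
then an element of $\Sym(D)$ is specified by arbitrary values on the unordered
pairs of these variables, repetitions included. When we specify a witness in
this way, all values not mentioned are zero.

Let $C$ be an integer $N\times n$ matrix and $\widehat C:=[\,0\ \ C\,]$. We
say that $(\cF,C)$ \emph{realizes} $\cG$ if $\widehat C\V^*=D(\cG)$.

\begin{lem}[Realization criterion]\label{lem:realize}
Suppose that $y[f(Cx)]=0$ for all $f\in\cG$ and $y\in Q^*$. Then
$\widehat C\V^*\subseteq D(\cG)$. Equality holds if some persistent subspace
$\W$ has $\widehat C\W=D(\cG)$.
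\end{lem}

\begin{proof}
Every vector of $\widehat C\V^*$ equals $\widehat C\Pi y$ for some
$y\in\spn Q^*$. It has the witness
$\widehat CM_1(y)\widehat C^T\in\Sym(\widehat C\V^*)$. Thus $\widehat C\V^*$
is stable. The second claim follows from Lemma~\ref{lem:terminal}(a).
\end{proof}

Fix positive integers $r,s,m$. The system $\cG_{r,s,m}$ has the variables
\[
p_0,\dots,p_r,\qquad q_0,\dots,q_{\lfloor r/s\rfloor},\qquad
w_{a,j}\quad(0\le a<s,\ 0\le j\le m).
\]
Abbreviate $q^{(i)}:=q_{\lfloor i/s\rfloor}$ and
$w^{(i)}_j:=w_{i\bmod s,\,j}$. The equations are $p_0=2q_0$ and, for
$0\le i<r$,
\begin{equation}\label{eq:power}
q^{(i)}w^{(i)}_0=q^{(i+1)},\qquad
q^{(i)}w^{(i)}_{j+1}=p_iw^{(i)}_j\quad(0\le j<m),\qquad
q^{(i)}w^{(i)}_m=p_{i+1}.
\end{equation}
Both the $q$-variables and the $w$-variables are reused, but the pairs
$(q^{(i)},w^{(i)}_j)$ are distinct for distinct $(i,j)$.

\begin{lem}[Repeated powering]\label{lem:power}
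With $t_i:=2^{m^i}$,
\[
D(\cG_{r,s,m})=\{\xi:\ p_i=t_iq^{(i)}\text{ for }0\le i\le r\}.
\]
\end{lem}

\begin{proof}
Let $D$ be stable. Then $p_0=t_0q^{(0)}$ on $D$. Suppose that
$p_i=t_iq^{(i)}$ on $D$ for some $i<r$, and let $\Xi$ be a witness for
$\xi\in D$. The middle equations in \eqref{eq:power} give
\[
\Xi(q^{(i)},w^{(i)}_{j+1})=\Xi(p_i,w^{(i)}_j)=t_i\,\Xi(q^{(i)},w^{(i)}_j).
\]
The outer equations then give $p_{i+1}(\xi)=t_i^m\,q^{(i+1)}(\xi)$, and
$t_i^m=t_{i+1}$.

Conversely, the $q$- and $w$-variables are coordinates on the displayed
subspace. A witness for a point $\xi$ of this subspace is given by
\begin{equation}\label{eq:witness}
\Xi(q^{(i)},w^{(i)}_j):=t_i^{\,j}\,q^{(i+1)}(\xi)
\qquad(0\le i<r,\ 0\le j\le m).
\end{equation}
This is well defined because the pairs are distinct.
\end{proof}

If $(\cF,C)$ realizes this system, then the two rows of $\widehat C$ belonging
to $q^{(r)}$ and $p_r$ map $\V^*$ onto the line spanned by $(1,t_r)$.
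Lemma~\ref{lem:height}(c) yields
\begin{equation}\label{eq:heightlower}
h(\V^*)\ge m^r-\log\|C\|.
\end{equation}

\begin{ex}[Reusing the auxiliary variables]\label{ex:reuse}
Let $r=2$, $s=1$, $m=3$, and write $w_j:=w_{0,j}$. The largest stable subspace
is given by $p_0=2q_0$, $p_1=8q_1$, and $p_2=512q_2$, and $q_2$ is free on it.
On the other hand, every real solution has $q_2=0$. Indeed, multiplying
$q_0w_1=2q_0w_0$ by $w_0$ gives $q_1w_1=2q_2$, while the second stage gives
$q_1w_1=8q_2$. This argument passes through degree three, and the definition
of stability does not see it.
\end{ex}

\subsection{Realization by quadratic equations}

To keep the inequalities \eqref{eq:K} from interfering, we work near an
interior point of $K$ whose moment matrix has low rank. We use the restricted
isometry property of random sign matrices \cite[Theorem~9.2]{FR}. It provides
an absolute constant $c_0$ such that, for $d=\lceil c_0k\log(en/k)\rceil$,
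some $\Phi\in\{\pm1\}^{d\times n}$ has the following property. Every
$k\times k$ principal submatrix $G_U$ of $G:=\Phi^T\Phi/d$ satisfies
$\|G_U-I\|\le\frac12$.

The next proof combines local Gaussian rounding \cite{CMM} with a power-series
estimate in the manner of Krivine \cite{Kr}.

\begin{lem}[An interior point of low rank]\label{lem:interior}
Some $\bar y$ satisfies all inequalities \eqref{eq:K} strictly and has
\[
M_1(\bar y)=
\begin{pmatrix}
1&\frac12\mathbf 1^T\\[2pt]
\frac12\mathbf 1&\frac14(\mathbf 1\mathbf 1^T+G)
\end{pmatrix}.
\]
\end{lem}

\begin{proof}
Put $\Sigma_{jl}:=\sin(\pi G_{jl}/2)$. Since $G$ has unit diagonal,
$\Sigma_U-I$ is the entrywise sine of $\frac\pi2(G_U-I)$. The spectral norm is
submultiplicative for entrywise products. Hence the sine series gives
$\|\Sigma_U-I\|\le\sinh(\pi/4)<1$ for $|U|=k$, and $\Sigma_U$ is positive
definite.

Take a centered Gaussian vector with covariance $\Sigma_U$, and let $x_j$
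indicate that its $j$th entry is positive. Every point of $\{0,1\}^U$ has
positive probability. For $I\subseteq U$, the probability $\bar y_I$ that
$x_j=1$ for all $j\in I$ depends only on $\Sigma_I$. Thus $\bar y$ is well
defined and satisfies \eqref{eq:K} strictly. Finally,
$\bar y_{\{j\}}=\frac12$, and Sheppard's formula gives
$\bar y_{\{j,l\}}=\frac14+\frac1{2\pi}\arcsin\Sigma_{jl}=\frac14(1+G_{jl})$.
\end{proof}

Place the indices $1,\dots,n$ in distinct cells of a square array of side
$\lceil\sqrt n\rceil$. Let $a_j,b_j\in\{0,1\}^n$ indicate the row and the
column containing $j$, so that $\operatorname{diag}(a_jb_j^T)=e_j$. Let
$\mathcal N$ be spanned by these vectors and the rows of $\Phi$. Then
$\mathbf 1\in\mathcal N$, and
\[
\dim\mathcal N^\perp\ge N_0:=n-d-2\lceil\sqrt n\rceil .
\]
For $N\le N_0$, Gram--Schmidt orthogonalization gives an integer $N\times n$
matrix $C$ of polynomial encoding length whose rows are nonzero, pairwise
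orthogonal, and contained in $\mathcal N^\perp$.

\begin{prop}[Quadratic realization]\label{prop:quadratic}
Let $\cG$ be an integer model system in $N\le N_0$ variables, and let $\cF$
consist of the equations $f(Cx)=0$ for $f\in\cG$. Then $\cF$ is feasible and
$(\cF,C)$ realizes $\cG$.
\end{prop}

\begin{proof}
The point $x=0$ is feasible, and the hypothesis of Lemma~\ref{lem:realize}
holds by the definition of $L$. Put $D:=D(\cG)$ and
$\W:=\R\times\{v:Cv\in D\}$. Since $\widehat C\W=D$, it suffices to show that
$\W$ is persistent.

The point of Lemma~\ref{lem:interior} has $\widehat CM_1(\bar y)=0$, so
$\bar y\in Q(\W)$. Let $Cv\in D$, let $\Xi$ be a witness for $Cv$, and let
$C^+$ be a right inverse of $C$. Choose the scalars $\lambda_j$ so that
\[
X:=C^+\Xi(C^+)^T+\sum_{j=1}^n\lambda_j(a_jb_j^T+b_ja_j^T)
\]
has diagonal $v$. Then $CXC^T=\Xi$, and the columns of $CX$ lie in $D$. Choose
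any $y'\in\R^{\mathcal P_k}$ with
$M_1(y')=\left(\begin{smallmatrix}0&v^T\\v&X\end{smallmatrix}\right)$. This
matrix lies in $\Sym(\W)$, and $y'[f(Cx)]=f(Cv,\Xi)=0$ for $f\in\cG$. As
$\bar y$ is interior to $K$, we have $\bar y+\varepsilon y'\in Q(\W)$ for
small $\varepsilon>0$. Hence $\Gamma(\W)$ contains $\Pi\bar y$ and every
$(0,v)$ with $Cv\in D$. These vectors span $\W$.
\end{proof}

\begin{thm}[Matching lower bound]\label{thm:quadratic}
There is a constant $\delta>0$ with the following property. For all large $n$
and $2\le k\le\delta n$, some feasible system of integer equations of degree
at most two in $n$ binary variables has encoding length $n^{O(1)}$, has a
strictly feasible Shor relaxation, and satisfies $h(\V^*)\ge n^{n/3}$. If
$k=o(n)$, these systems satisfy
\[
h(\V^*)\ge n^{(1-o(1))n}.
\]
\end{thm}

\begin{proof}
For small $\delta$ and large $n$ we have $N_0\ge n/2$. If $k=o(n)$, then
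$N_0=(1-o(1))n$. Take
\[
s:=\lceil\log N_0\rceil,\qquad
m:=\lfloor N_0/s^2\rfloor,\qquad
r:=\lfloor N_0(1-3/s)\rfloor .
\]
The system $\cG_{r,s,m}$ has at most
$r+r/s+2+s(m+1)\le N_0-N_0/s+s+2\le N_0$ variables and $O(n^2)$ equations.
Moreover, $m^r=N_0^{(1-o(1))N_0}$. Proposition~\ref{prop:quadratic} and
\eqref{eq:heightlower} give both lower bounds.

Under the uniform distribution on $\{0,1\}^n$, the vector $Cx$ has mean zero
and diagonal second-moment matrix $CC^T/4$. No equation of $\cG_{r,s,m}$
contains the square of a variable. Hence the moment matrix of this
distribution, which is positive definite, belongs to $L$.
\end{proof}

Classical facial reduction takes no step on these instances. The long
coefficients are created entirely by the iteration.

\section{Linear equations and the cost of the terminal face}\label{sec:linear}

The system \eqref{eq:power} uses about $rm$ quadratic equations. Linearizing
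them one at a time would cost too many binary variables. Instead, we let the
inequalities \eqref{eq:K} generate whole families of quadratic equations from
few linear ones.

\subsection{Realization by linear equations}

A \emph{block system} is a model system made up of linear equations and of
\emph{groups}. A group is a list of linear forms together with some equations,
and it has one of three types.
\begin{itemize}
\item A \emph{variable group} lists one variable and has no equation. There is
exactly one such group for each variable.
\item A \emph{product group} $(\alpha,\beta,\gamma)$ has the equation
$\alpha\beta=\gamma$.
\item A \emph{complementarity group}
$(\alpha_1,\alpha_2,\dots;\beta_1,\beta_2,\dots)$ has the equations
$\alpha_i\beta_j=0$ for all $i$ and $j$.
\end{itemize}
All forms and linear equations have coefficients in $\{0,\pm1\}$. Let $T_g$ be
the matrix whose rows are the forms of the group $g$. The \emph{length} of the
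system is the total number of these rows. The system is \emph{nondegenerate}
if the forms of each group are linearly independent on $D(\cG)$.

A \emph{counter} is a list of $2k+2$ binary variables $x_j$ with \emph{value}
$\sum_j\kappa_jx_j$, where half of the signs $\kappa_j$ are $+1$ and half are
$-1$. Any assignment to at most $k$ of its variables can be completed so that
the value is any prescribed element of $\{0,\pm1\}$.

Each group $g$ receives a \emph{gadget}. It has its own vector $x_g$ of binary
variables, linear equations with binary solution set $R_g$, and a vector
$O_gx_g$ of linear \emph{outputs}, one for each form.
\begin{itemize}
\item A variable gadget is one counter. Its output is the value of the
counter.
\item A product gadget has two counters $(x_j)$ and $(x'_l)$, with values $u$
and $u'$. For each pair $(j,l)$, it has four more variables subject to
\[
z^{00}_{jl}+z^{01}_{jl}+z^{10}_{jl}+z^{11}_{jl}=1,\qquad
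x_j=z^{10}_{jl}+z^{11}_{jl},\qquad
x'_l=z^{01}_{jl}+z^{11}_{jl}.
\]
The outputs are $u$, $u'$, and $\sum_{j,l}\kappa_j\kappa_lz^{11}_{jl}$. On
$R_g$ the counters are unrestricted, they determine the other variables, and
the third output equals $uu'$.
\item A complementarity gadget has a selector variable $\sigma$ and one
counter for each form. The outputs are the values of the counters. Each
counter variable $x$ has a partner $\tilde x$. We require $x+\tilde x=\sigma$
in the counters of the $\alpha_i$, and $x+\tilde x=1-\sigma$ in those of the
$\beta_j$.
\end{itemize}
Let $Cx$ be the vector of outputs of the variable gadgets. The system $Ax=b$
consists of the gadget equations, the linear equations of $\cG$ evaluated at
$Cx$, and the \emph{linking equations} $O_gx_g=T_gCx$. All its entries lie in
$\{0,\pm1\}$.

Put $R:=\prod_gR_g$, and let $R_0$ be the set of points of $R$ at which all
outputs vanish. These points solve $Ax=b$. Moreover,
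\begin{equation}\label{eq:hide}
\text{every pattern that meets $R$ also meets $R_0$.}
\end{equation}
To see this, take a point of $R$ and $k$ of its coordinates, and keep all
selectors fixed. Each remaining coordinate is a function of at most one
variable from each counter. So it is enough to keep at most $k$ variables of
each counter. Counters switched off by a selector have value zero, and the
others can be completed to value zero.

\begin{prop}[Linear realization]\label{prop:linear}
Let $k\ge2$, and let $\cG$ be a nondegenerate block system of length
$\lambda$. The system $Ax=b$ is feasible and has $O(k^2\lambda)$ binary
variables. Together with $C$, it realizes $\cG$.
\end{prop}

\begin{proof}
Feasibility follows from \eqref{eq:hide}, and the number of variables is clear
from the construction. We verify the two conditions of
Lemma~\ref{lem:realize}.

\emph{Step 1: the equations of $\cG$ hold on $Q^*$.}
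Let $y\in Q^*$. By Lemma~\ref{lem:terminal}(b), $y$ satisfies the product of
any equation of $Ax=b$ with any affine function. By \eqref{eq:K}, $y$ is
nonnegative on products of two variables. In a product gadget, multiplying the
first equation by each of its variables shows that $y$ vanishes on the
product of any two distinct variables of that equation. Hence
\[
y[x_jx'_l]=y[(z^{10}_{jl}+z^{11}_{jl})(z^{01}_{jl}+z^{11}_{jl})]
=y[z^{11}_{jl}],
\]
so $y$ takes the same value on $uu'$ and on the third output. In a
complementarity gadget, counter variables $x,x'$ on opposite sides satisfy
$y[(x+\tilde x)(x'+\tilde x')]=y[\sigma(1-\sigma)]=0$, so $y[xx']=0$. The
linking equations now give $y[f(Cx)]=0$ for every $f\in\cG$.

It remains to find a persistent subspace. Put $D:=D(\cG)$, fix
$\omega\in R_0$, and define
\[
\cU_g:=\spn(R_g-\omega_g),\qquad
\cU:=\Bigl\{v\in\prod_g\cU_g:\ Cv\in D,\ O_gv_g=T_gCv\text{ for all }g\Bigr\}.
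\]
For each gadget type, $O_g$ maps $\cU_g$ onto the whole output space. Choose
linear maps $J_g:\R^N\to\cU_g$ with $O_gJ_g=T_g$, and stack them to form $J$.
Then $CJ=I$ and $JD\subseteq\cU$. Therefore
\[
\W:=\R\,(1,\omega)+(\{0\}\times\cU)
\]
satisfies $\widehat C\W=D$. To prove that $\W$ is persistent, fix $v\in\cU$
and a witness $\Xi$ for $\xi:=Cv$.

\emph{Step 2: one signed measure for each gadget.}
We claim that there is a signed measure $\nu_g$ on $R_g$ with
\begin{equation}\label{eq:local}
\nu_g[1]=0,\qquad \nu_g[x_g]=v_g,\qquad
\nu_g[(O_gx_g)(O_gx_g)^T]=T_g\Xi T_g^T .
\end{equation}
Since $v_g\in\cU_g$, the first two conditions define a linear functional on
the affine functions on $R_g$. A product of two outputs that corresponds to an
equation of the group is affine on $R_g$: it is the third output or zero. The
functional has the required value on it, because $\Xi$ is a witness. Thus it
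suffices to show that the other products of two outputs are linearly
independent modulo the affine functions on $R_g$.

A nonzero quadratic form in the values of disjoint unrestricted counters is
not affine in their variables, since its multilinear expansion has a term of
degree two. This settles variable gadgets. It also settles complementarity
gadgets, by setting $\sigma=1$ and then $\sigma=0$. For a product gadget,
suppose that
\[
c_1u^2+c_2u^2u'+c_3u^2(u')^2+c_4u(u')^2+c_5(u')^2
\]
is affine on $R_g$. When the second counter is fixed, all gadget variables are
affine in the first. Hence $c_1+c_2u'+c_3(u')^2=0$ for $u'=0,\pm1$, so
$c_1=c_2=c_3=0$. By symmetry, $c_4=c_5=0$. This proves the claim.

\emph{Step 3: a common second-moment matrix.}
Let $X_g:=\nu_g[(x_g-\omega_g)(x_g-\omega_g)^T]\in\Sym(\cU_g)$. We construct
$X\in\Sym(\cU)$ with diagonal blocks $X_g$. Start with
$J\Xi J^T\in\Sym(\cU)$. The error $Z_g:=X_g-J_g\Xi J_g^T$ satisfies
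$O_gZ_gO_g^T=0$, by \eqref{eq:local} and $O_g\omega_g=0$. Expand $Z_g$ in a
basis of $\cU_g$ that extends a basis of $\cU_g\cap\ker O_g$. This writes
$Z_g$ as a sum of terms $ac^T+ca^T$ with $a,c\in\cU_g$ and $O_ga=0$.

Extend $a$ by zeros to a vector $\hat a\in\cU$. By nondegeneracy, some
$\eta\in D$ has $T_g\eta=O_gc$. Replacing block $g$ of $J\eta$ by $c$ changes
no output, so it gives a vector $\hat c\in\cU$. The matrix
$\hat a\hat c^T+\hat c\hat a^T$ lies in $\Sym(\cU)$. Its diagonal block $g$ is
$ac^T+ca^T$, and its other diagonal blocks vanish. Adding all these matrices
to $J\Xi J^T$ gives $X$.

\emph{Step 4: a common signed measure.}
Regard $\nu_g$ as a measure on the full binary vectors by holding the other
gadgets at $\omega$. The sum of these measures has mass zero and first moment
$v$. Its second moment about $\omega$ is block diagonal with blocks $X_g$.

For $g\ne g'$, $\rho\in R_g$, and $\rho'\in R_{g'}$, consider the measure with
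weights $+1,-1,-1,+1$ at
\[
(\rho,\rho'),\qquad(\rho,\omega_{g'}),\qquad
(\omega_g,\rho'),\qquad(\omega_g,\omega_{g'}),
\]
the other gadgets again being held at $\omega$. It has mass zero and first
moment zero. Its second moment about $\omega$ consists only of the block
$(\rho-\omega_g)(\rho'-\omega_{g'})^T$ and its transpose. Each off-diagonal
block of $X$ is a linear combination of such blocks. We thus obtain a signed
measure $\nu$ on $R$ with
\[
\nu[1]=0,\qquad\nu[x]=v,\qquad\nu[(x-\omega)(x-\omega)^T]=X .
\]
Expanding $(1,x)=(1,\omega)+(0,x-\omega)$ shows that
$M_1(y^\nu)\in\Sym(\W)$.

\emph{Step 5: the inequalities.}
Let $\bar y$ be the moment vector of the uniform distribution on $R_0$. Since
$R_0\subseteq\omega+\cU$, we have $\bar y\in Q(\W)$. Consider
$y:=\bar y+\varepsilon y^\nu$. By \eqref{eq:hide}, every pattern of negative
$\nu$-mass has positive mass under the uniform distribution on $R_0$. Hence
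$y\in K$ for small $\varepsilon>0$. Also $M_1(y)\in\Sym(\W)$, and
$M_1(y)\in L$ because $y[1]=1$ and $Av=0$. Therefore $y\in Q(\W)$. It follows
that $\Gamma(\W)$ contains $\Pi\bar y$ and all $(0,v)$ with $v\in\cU$. These
vectors span $\W$.
\end{proof}

\subsection{Factorial growth for linear equations}

Take $s=1$ in \eqref{eq:power}, so that $q^{(i)}=q_i$, and write
$w_j:=w_{0,j}$. The outer equations are product groups. Introduce a variable
$q'$, and replace $p_0=2q_0$ by $q'=q_0$ and $p_0=q_0+q'$. Introduce variables
$\phi_i$ and $\psi_j$, and replace the middle equations by four
complementarity groups:
\begin{equation}\label{eq:four}
(p_i-\phi_i)w_j=0,\qquad
\phi_i(w_j-\psi_j)=0,\qquad
(\phi_i-q_i)\psi_j=0,\qquad
q_i(\psi_j-w_{j+1})=0,
\end{equation}
where $0\le i<r$ and $0\le j<m$. The result is a block system $\cG'$ of length
$O(r+m)$.

\begin{thm}[Lower bound for linear equations]\label{thm:linear}
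Fix $k\ge2$. For all large $n$, there is a feasible system $Ax=b$ in $n$
binary variables, with entries in $\{0,\pm1\}$, such that
$h(\V^*)\ge n^{\Omega(n)}$. The implied constant depends on $k$.
\end{thm}

\begin{proof}
The four left sides in \eqref{eq:four} sum to $p_iw_j-q_iw_{j+1}$. By the
first part of the proof of Lemma~\ref{lem:power}, $D(\cG')$ is contained in
\[
D:=\{\xi:\ q'=q_0,\ p_i=t_iq_i\text{ for }0\le i\le r\}.
\]
The variables $q_i,w_j,\phi_i,\psi_j$ are coordinates on $D$. For $\xi\in D$,
supplement \eqref{eq:witness} by
\[
\Xi(\phi_i,w_j)=\Xi(\phi_i,\psi_j)=\Xi(q_i,\psi_j):=t_i^{\,j+1}q_{i+1}(\xi)
\qquad(0\le i<r,\ 0\le j<m).
\]
This is a witness, so $D(\cG')=D$. Substituting $p_i=t_iq_i$ and $q'=q_0$
shows that the forms of each group are independent on $D$.

Apply Proposition~\ref{prop:linear} with $m=r=\lfloor c_1n/k^2\rfloor$, where
the constant $c_1>0$ is so small that at most $n$ variables are used. Leave
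any remaining variables unconstrained. They form a gadget without outputs, for
which every step of the proof holds trivially. The argument for
\eqref{eq:heightlower} gives $h(\V^*)\ge r^r-\log\sqrt{2k+2}$.
\end{proof}

Together with Theorem~\ref{thm:upper}, this shows that the worst case for
these systems is $n^{\Theta(n)}$ for each fixed $k$.

\subsection{Computing the order of the terminal face}

Long coefficients might be avoided by storing the faces implicitly or
approximately. We now show that even the order of the terminal face depends on
exact arithmetic with long numbers. The problem PosSLP asks whether the
integer computed from the constant $1$ by a given straight-line program over
$+,-,\times$ is positive. It is not known to belong to NP; see \cite{ABKM}.

\begin{thm}[Hardness of the terminal order]\label{thm:posslp}
Fix $k\ge2$. PosSLP can be solved in polynomial time with two calls to an
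oracle that returns $\dim\V^*$ for feasible systems $Ax=b$ with entries in
$\{0,\pm1\}$.
\end{thm}

\begin{proof}
Let the given program compute $\tau_0$, and put $\tau:=2\tau_0-1$. Then
$\tau\ne0$, and $\tau>0$ exactly when $\tau_0>0$. Write each intermediate
value as a difference of two positive integers, starting from $1=2-1$. This
gives a program $t_0=1,t_1,\dots,t_r$ with $\tau=t_r-t_{r-1}$, in which each
$t_l$ with $l\ge1$ is $t_i+t_j$ or $t_it_j$ for some $i,j<l$. Multiplication
by $t_0$ copies a value, so we may assume that $i\ne j$ in every addition.

\emph{The instance.}
Define a block system $\cG$ by $p_0=q$, $p'_0=q'$, the equations
\begin{align*}
&p_l=p_i+p_j,\quad p'_l=p'_i+p'_j
&&\text{for an addition }t_l=t_i+t_j,\\
&qw_l=p'_i,\quad p_jw_l=p'_l,\quad q'w'_l=p_i,\quad p'_jw'_l=p_l
&&\text{for a multiplication }t_l=t_it_j,
\end{align*}
and the two equations $\zeta_1\zeta_2=q$ and $\zeta_1\zeta_3=p_r-p_{r-1}$. By
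induction on $l$, every stable subspace lies in
\[
D:=\{\xi:\ p_l=t_lq,\ p'_l=t_lq'\text{ for }0\le l\le r\}.
\]
Indeed, at a multiplication we have
$p'_l(\xi)=\Xi(p_j,w_l)=t_j\Xi(q,w_l)=t_jt_iq'(\xi)$, and symmetrically for
$p_l$. The variables $q,q',w_l,w'_l,\zeta_a$ are coordinates on $D$, and every
$\xi\in D$ has the witness
\begin{equation}\label{eq:slpwitness}
\begin{gathered}
\Xi(q,w_l)=t_iq'(\xi),\qquad \Xi(q',w'_l)=t_iq(\xi)
\qquad\text{for each multiplication }t_l=t_it_j,\\
\Xi(\zeta_1,\zeta_2)=q(\xi),\qquad
\Xi(\zeta_1,\zeta_3)=\tau q(\xi),\qquad
\Xi(\zeta_a,\zeta_a)=\zeta_a(\xi)\quad(a=1,2,3).
\end{gathered}
\end{equation}
Thus $D(\cG)=D$. The system is nondegenerate because $\tau$ and all $t_l$ are
nonzero.

Take the linear system of Proposition~\ref{prop:linear}. Add three binary
variables $\theta_a$ and the equations $\theta_a=\zeta_a(Cx)$. The resulting
system $\cF$ is feasible and can be built in polynomial time. We claim that
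the linear form $q(Cx)$ vanishes on $\V^*$ if and only if $\tau<0$.

\emph{The case $\tau<0$.}
Step~1 of the proof of Proposition~\ref{prop:linear} still applies, so
$\widehat C\V^*\subseteq D$. For $y\in Q^*$, we obtain
\[
y[q(Cx)]=y[\theta_1\theta_2]\ge0,\qquad
\tau\,y[q(Cx)]=y[\theta_1\theta_3]\ge0 .
\]
Hence $y[q(Cx)]=0$.

\emph{The case $\tau>0$.}
Treat $\theta$ as one more gadget $g$, with $R_g:=\{0,e_1,e_2,e_3\}$,
$\omega_g:=0$, $O_g:=I$, and the forms $\zeta_1,\zeta_2,\zeta_3$. These forms
are independent on $D$. Define $R$, $\cU$, and $\W$ as before. Let $v\in\cU$
and $\xi:=Cv$ satisfy $q(\xi)>0$; such vectors $v$ span $\cU$. Use the witness
\eqref{eq:slpwitness}.

For the new gadget, let $\nu_g$ have the positive masses $q(\xi)$ at $e_1+e_2$
and $\tau q(\xi)$ at $e_1+e_3$. Choose its masses on the affine basis $R_g$ so
that $\nu_g[1]=0$ and $\nu_g[\theta]=v_g$. Then \eqref{eq:local} holds. Step~2
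applies to the other gadgets, and Steps~3 and~4 are unchanged. The resulting
measure $\nu$ now has two positive masses outside $R$, but all of its negative
masses lie in $R$.

For Step~5 we enlarge $R_0$. For $\theta\in R_g$, let $\xi^\theta\in D$ have
$\zeta=\theta$ and all other entries zero. This vector solves $\cG$, and every
form of every group takes the value $0$ or $1$ on it. Let $R_0$ now consist of
the points of $R$ at which all outputs equal the values of the corresponding
forms at $\xi^\theta$. These points solve $\cF$ and lie in $\omega+\cU$.
Property \eqref{eq:hide} holds, since we can keep $\theta$ and complete each
counter to its prescribed value. Step~5 therefore shows that $\W$ is
persistent. As $q(Cx)$ does not vanish on $\W$, the claim follows.

\emph{The two oracle calls.}
Add the equation $q(Cx)=0$ to $\cF$. The new system is feasible. Its terminal
subspace $\V'$ is persistent for $\cF$, so $\V'\subseteq\V^*$, and $q(Cx)$
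vanishes on $\V'$. If $q(Cx)$ vanishes on $\V^*$, then $\V^*$ is persistent
for the new system, and $\V'=\V^*$. Hence $\dim\V'<\dim\V^*$ if and only if
$\tau>0$.
\end{proof}

\subsection{A subface in polynomial time}

These obstructions disappear if a smaller valid face is acceptable. We use the
following result of Frank and Tardos \cite[Section~3]{FT}. Given
$a\in\mathbb Q^p$, one can compute in polynomial time at most $p$ integer
vectors, with entries of $O(p^2)$ bits, whose span contains $a$ and which are
orthogonal to every binary vector orthogonal to $a$.

\begin{prop}[Iteration with rounding]\label{prop:round}
Fix $k\ge2$. For a feasible system $\cF$ of degree at most two, one can
compute in polynomial time a subspace $\W\subseteq\V^*$ that contains $(1,x)$
for every $x\in P$.
\end{prop}

\begin{proof}
Start with $\W=\R^{n+1}$, and compute $\Gamma(\W)$ by linear programming. If
$\Gamma(\W)=\W$, stop; then $\W\subseteq\V^*$ by Lemma~\ref{lem:terminal}(a).
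Otherwise, apply the Frank--Tardos algorithm to each vector in a basis of
$\Gamma(\W)^\perp$. Replace $\W$ by the orthogonal complement of all the
vectors returned, and repeat. The new subspace lies in $\Gamma(\W)$ and still
contains every $(1,x)$ with $x\in P$. There are at most $n$ replacements.
After each one, $\W$ is given by polynomially many equations with
$O(n^2)$-bit coefficients, so every LP has polynomial encoding length.
\end{proof}

\section{Conclusion}

The polynomial size of one face-identification step does not carry over to the
iteration. For feasible quadratic systems of polynomial size and
$2\le k=o(n)$, the terminal face needs $n^{(1+o(1))n}$ bits in the worst case.
For fixed $k$, factorial growth already occurs for linear equations with
entries in $\{0,\pm1\}$, and the order of the terminal face is PosSLP-hard to
compute. Rounding the face equations between steps restores polynomial time
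for fixed $k$, at the price of possibly returning a smaller valid face.

We have not determined the constant in the exponent for linear systems. Our
lower bounds also use the iteration exactly as it is defined in \cite{HSX}.
Example~\ref{ex:reuse} indicates that a variant which multiplies all equations
up to degree three would require a different construction.

\end{document}
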